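\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}

\begin{document}

\title{The Price of the Norm in Strongly Convex Problems\\ with Inexact Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study black-box minimization of a function that is strongly convex and has an inexact H\"older-continuous subgradient, both with respect to the same arbitrary norm. The known estimates for restarted universal and intermediate gradient methods contain the quadratic growth constant $\Omega$ of the prox-function. We determine whether this constant belongs to the methods or to the problem. Up to an explicit threshold, it is necessary for every randomized method, both in the rate of convergence and in the accumulation of the oracle error. Above the threshold, the complexity stops growing with $\Omega$, and the quadratic growth assumption can be dropped. Our bounds match up to a constant for every H\"older exponent $\nu<1$, and up to one logarithm for $\nu=1$. In particular, for $M$-Lipschitz $\mu$-strongly convex functions, the best error that $N$ oracle calls guarantee in all norms is of order $M^2/(\mu N^{2/3})$, rather than $M^2/(\mu N)$. For convex subsets of $\ell_p$, $2\le p\le\infty$, the optimal dimension-free error is of order $M^2/(\mu N^{2/\min\{p,3\}})$.
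\end{abstract}

\section{Introduction}

This paper concerns first-order methods for strongly convex problems in a normed space. In the Euclidean case their complexity is classical \cite{NY}. For instance, an $M$-Lipschitz $\mu$-strongly convex function can be minimized to accuracy $\eps$ with $O(M^2/(\mu\eps))$ subgradients, and this is optimal in high dimension.

In other norms, the standard approach is to restart a method designed for convex problems \cite{NN,JN}. It applies to universal methods \cite{Nes15}, which adapt to the H\"older smoothness of the objective. It also applies to intermediate methods \cite{DGN13,DG}, which trade speed for robustness to the oracle error of \cite{DGN14}. Kamzolov, Dvurechensky and Gasnikov \cite{KDG} combine both features in the Universal Intermediate Gradient Method (UIGM). To restart it, they assume that the prox-function satisfies $d(x)\le\frac{\Omega}{2}\|x\|^2$. For H\"older exponent $\nu$, H\"older constant $M$ and a parameter $\beta\in[1,2]$, each restart takes on the order of
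\begin{equation}\label{eq:uigm}
N_\beta=\left(\frac{\Omega^{1+\nu}M^2}{\mu^{1+\nu}\eps^{1-\nu}}\right)^{\frac{1}{2\beta\nu-\nu+1}}
\end{equation}
iterations, and the oracle error is multiplied by $O(N_\beta^{\beta-1})$. The constant $\Omega$ can be as large as the dimension.

The lower bounds that we know do not explain this constant. The one in \cite[Appendix A]{JN} is Euclidean. The non-Euclidean bounds of Guzm\'an and Nemirovski \cite{GN} are for convex functions without strong convexity. Diakonikolas and Guzm\'an \cite{DiG} obtain nearly tight bounds when uniform convexity comes from an explicitly known term of the objective, which can then serve as the prox-function. Dorn et al.\ \cite[Appendix O]{Dorn} treat gradient-free methods for smooth strongly convex functions in $\ell_p$ by passing to a Euclidean subclass. The usual way to obtain a strongly convex hard instance is to add $\mu d$ to a convex one. This raises the value at the solution in proportion to $\Omega$, which cancels the factor one would like to gain.

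We therefore ask whether $\Omega$ in \eqref{eq:uigm} is an artifact of restarting, and what the complexity is when no bound on $\Omega$ is assumed. Put $\kappa=M\mu^{-(1+\nu)/2}\eps^{-(1-\nu)/2}$ and $P=\min\{\Omega,\kappa\}\,\kappa^{2/(1+\nu)}$. We prove that, for $\nu<1$, large $\kappa$ and oracle error $\delta\le\eps/4$, the number of oracle calls needed in the worst space with constant $\Omega$ is
\begin{equation}\label{eq:main}
\Theta\left(P^{\frac{1+\nu}{1+3\nu}}+P\Big(\frac{\delta}{\eps}\Big)^{\frac{2\nu}{1+\nu}}\right).
\end{equation}
For $\nu=1$ the same holds up to a logarithmic factor in the first term. Thus, for $\Omega\le\kappa$, the whole family of estimates \eqref{eq:uigm} is sharp, including its dependence on $\Omega$. For larger $\Omega$ it can be improved in every space. For Lipschitz functions, the norm-independent complexity is $(M^2/(\mu\eps))^{3/2}$. We also find the dimension-free complexity for each $\ell_p$-norm with $p\ge2$. Its exponent grows from $1$ at $p=2$ to $3/2$ at $p=3$ and then stays constant.

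The lower bounds use a regularizer that depends on the hidden solution. It is strongly convex in the given norm, but its value at the solution is $\Omega$ times smaller than that of $d$. It reveals the solution only one coordinate per oracle call.

Sect.~2 fixes the model. Sect.~3 contains the upper bound in \eqref{eq:main}, and Sect.~4 contains the lower bound and a comparison with \eqref{eq:uigm}. Sect.~5 treats the $\ell_p$-norms.

\section{Problem Statement and Preliminaries}

A \emph{setup} is a finite-dimensional space $E$ with a norm $\|\cdot\|_E$, together with a nonempty compact convex set $Q\subset E$. We consider the problem
\[
f^*=\min_{x\in Q}f(x),
\]
where $f$ is continuous and $\mu$-strongly convex on $Q$. This means that, for $x,y\in Q$ and $\lambda\in[0,1]$,
\[
f(\lambda x+(1-\lambda)y)\le\lambda f(x)+(1-\lambda)f(y)-\tfrac{\mu}{2}\lambda(1-\lambda)\|x-y\|_E^2 .
\]
In particular, the minimizer $x^*$ satisfies
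\begin{equation}\label{eq:growth}
f(x)\ge f^*+\tfrac{\mu}{2}\|x-x^*\|_E^2,\qquad x\in Q.
\end{equation}

\begin{definition}
Let $\mu,M>0$, $\nu\in[0,1]$ and $\delta\ge0$. An \emph{instance} is such a function $f$ together with an oracle which, at any $x\in Q$, returns an affine function $l_x(y)=f_\delta(x)+\langle g_\delta(x),y-x\rangle$ satisfying
\begin{equation}\label{eq:oracle}
0\le f(y)-l_x(y)\le M\|y-x\|_E^{1+\nu}+\delta,\qquad y\in Q.
\end{equation}
\end{definition}

This is the model of \cite{KDG} with $M=M_\nu/(1+\nu)$, uncontrolled error $\delta$, no composite term and exact prox-mappings. For every $\delta_c>0$, it gives a $(\delta+\delta_c,L)$-oracle in the sense of \cite{DGN14}:
\begin{equation}\label{eq:dL}
f(y)\le l_x(y)+\tfrac L2\|y-x\|_E^2+\delta+\delta_c,\qquad L=2M^{\frac{2}{1+\nu}}\delta_c^{-\frac{1-\nu}{1+\nu}}.
\end{equation}
Indeed, if $X=M\|y-x\|_E^{1+\nu}$ exceeds $\delta_c$, then $X\le X(X/\delta_c)^{\frac{1-\nu}{1+\nu}}=\frac L2\|y-x\|_E^2$.

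\begin{definition}
A setup \emph{has growth constant} $\Omega\in[1,\infty)$ if there is a $1$-strongly convex function $d:E\to\R$ with $0\le d(x)\le\frac\Omega2\|x\|_E^2$. By convention, every setup has growth constant $\Omega=\infty$.
\end{definition}

A method knows the setup and all parameters. It calls the oracle at adaptively chosen points of $Q$ and returns a point $x\in Q$, which is an \emph{$\eps$-solution} if $f(x)-f^*\le\eps$. Only oracle calls are counted. With the convention $0^0=1$, we write
\[
\kappa=\frac{M}{\mu^{\frac{1+\nu}{2}}\eps^{\frac{1-\nu}{2}}},\quad
\bar\Omega=\min\{\Omega,\kappa\},\quad
P=\bar\Omega\kappa^{\frac2{1+\nu}},\quad
T_1=P^{\frac{1+\nu}{1+3\nu}},\quad
T_2=P\Big(\frac\delta\eps\Big)^{\frac{2\nu}{1+\nu}}.
\]

We will verify strong convexity along segments. Suppose that $\phi$ is convex and is $C^2$ outside a finite set on every segment. Write $\phi''$ for the second derivative of $s\mapsto\phi(u+s\xi)$ at the remaining points. If always $\phi''\ge\lambda\|\xi\|^2$, then $\phi$ is $\lambda$-strongly convex, since the derivative of a convex function can only jump upwards. We use the Huber function
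\[
h(s)=s^2\ \text{ for }|s|\le\theta,\qquad h(s)=2\theta|s|-\theta^2\ \text{ for }|s|>\theta,
\]
where $\theta>0$ will be specified. It is convex and $C^1$, with $h(s)\le2\theta|s|$, $|h'(s)|=2\min\{|s|,\theta\}$ and $(h')^2\le4h$.

\section{Restarts without quadratic growth}

In this section we prove the upper bound. The inner routine is the intermediate method with one prox-mapping from \cite{KDG}, with a fixed constant $L$ and a switching policy as in \cite{DGN13}. We include its short analysis, which follows those papers, because our prox-functions need not be differentiable.

\begin{algorithm}[H]
\caption{Intermediate method}\label{alg:igm}
\begin{algorithmic}[1]
\Require a continuous $1$-strongly convex function $\tilde d\ge0$ on $Q$; numbers $\delta_c>0$, $t\ge1$, $N$.
\State Take $L$ from \eqref{eq:dL}. Set $A_0=0$, $\Psi_0=\tilde d$, $y_0=z_0=\argmin_Q\Psi_0$.
\For{$k=1,\dots,N$}
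\State $s_k=\min\{(k+1)/2,\,t\}$, \ $\alpha_k=s_k/L$, \ $A_k=A_{k-1}+\alpha_k$.
\State Call the oracle at $x_k=s_k^{-1}z_{k-1}+(1-s_k^{-1})y_{k-1}$.
\State $\Psi_k=\Psi_{k-1}+\alpha_kl_{x_k}$, \ $z_k=\argmin_Q\Psi_k$, \ $y_k=(A_{k-1}y_{k-1}+\alpha_kz_k)/A_k$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:igm}
If $N\ge2t$, then $f(y_N)-f^*\le\dfrac{2L\tilde d(x^*)}{Nt}+t(\delta+\delta_c)$.
\end{lemma}

\begin{proof}
Put $B_k=s_k\alpha_k$ and $\delta'=\delta+\delta_c$. Since $s_1=1$ and $s_k^2-s_{k-1}^2\le s_k$, we have $\alpha_k\le B_k\le A_k$. Let $w_k=s_k^{-1}z_k+(1-s_k^{-1})y_{k-1}$. Then $A_ky_k=(A_k-B_k)y_{k-1}+B_kw_k$ and $B_kL\|w_k-x_k\|_E^2=\|z_k-z_{k-1}\|_E^2$. By convexity, \eqref{eq:dL} and $l_{x_k}\le f$,
\begin{align*}
A_kf(y_k)&\le(A_k-B_k)f(y_{k-1})+B_kl_{x_k}(w_k)+\tfrac12\|z_k-z_{k-1}\|_E^2+B_k\delta'\\
&\le A_{k-1}f(y_{k-1})+\alpha_kl_{x_k}(z_k)+\tfrac12\|z_k-z_{k-1}\|_E^2+B_k\delta'\\
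&\le A_{k-1}f(y_{k-1})+\Psi_k(z_k)-\Psi_{k-1}(z_{k-1})+t\alpha_k\delta'.
\end{align*}
The last step applies \eqref{eq:growth} to $\Psi_{k-1}$. Summing over $k$ and using $\Psi_0\ge0$, we get
\[
A_Nf(y_N)\le\Psi_N(x^*)+tA_N\delta'\le\tilde d(x^*)+A_Nf^*+tA_N\delta'.
\]
Finally, $s_k\ge kt/N$ for $k\le N$, so $A_N\ge Nt/(2L)$.
\end{proof}

The additional observation is that the class of instances supplies its own prox-function. If the class is empty, there is nothing to solve. Otherwise the method fixes in advance any one instance $\psi$, with oracle $l^\psi$. This function is unrelated to the unknown $f$, and using it costs no calls to the oracle of $f$.

\begin{theorem}\label{thm:upper}
Let $\kappa\ge1$ and $\delta\le\eps/4$. For every setup with growth constant $\Omega\in[1,\infty]$, there is a deterministic method that finds an $\eps$-solution of every instance in at most
\[
C_\nu(T_1+T_2)\ \text{ calls if }\nu<1,\qquad
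C\Big(T_1\log\Big(2+\frac{M\rho^2}{\eps}\Big)+T_2\Big)\ \text{ calls if }\nu=1.
\]
Here $\rho$ is the diameter of $Q$, $C$ is an absolute constant, and $C_\nu$ depends only on $\nu$.
\end{theorem}

\begin{proof}
We first choose the prox-function, then estimate one restart, and then sum over the restarts.

\underline{Choice of the prox-function.}
Suppose that we know $\bar x\in Q$ with $f(\bar x)-f^*\le\Delta=2^j\eps$, where $j\ge1$. By \eqref{eq:growth}, $\|x^*-\bar x\|_E^2\le2\Delta/\mu$. Set
\[
\tilde d(x)=d(x-\bar x)\ \text{ if }\Omega\le\kappa,\qquad
\tilde d(x)=\frac{\psi(x)-l^\psi_{\bar x}(x)}{\mu}\ \text{ if }\Omega>\kappa .
\]
In both cases $\tilde d$ is nonnegative and $1$-strongly convex on $Q$. In the first case $\tilde d(x^*)\le\Omega\Delta/\mu$. In the second, \eqref{eq:oracle} for $\psi$ and $\Delta\ge\eps$ give
\[
\mu\tilde d(x^*)\le M(2\Delta/\mu)^{\frac{1+\nu}2}+\delta\le2\kappa\Delta+\Delta .
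\]
So in both cases $\tilde d(x^*)\le3\bar\Omega\Delta/\mu$.

\underline{One restart.}
Put $P_j=2^{-j\frac{1-\nu}{1+\nu}}P$ and run Algorithm~\ref{alg:igm} with
\[
t=\max\Big\{1,\min\Big\{P_j^{\frac{1+\nu}{1+3\nu}},\frac{\Delta}{8\delta}\Big\}\Big\},\qquad
\delta_c=\frac{\Delta}{8t},\qquad
N=\Big\lceil2t+384P_jt^{-\frac{2\nu}{1+\nu}}\Big\rceil .
\]
Since $\Delta\ge8\delta$, we have $t(\delta+\delta_c)\le\Delta/4$. By \eqref{eq:dL}, $\bar\Omega L/\mu\le16P_jt^{\frac{1-\nu}{1+\nu}}$. Lemma~\ref{lem:igm} now gives
\[
f(y_N)-f^*\le\frac{96P_jt^{-\frac{2\nu}{1+\nu}}}{N}\,\Delta+\frac\Delta4\le\frac\Delta2 .
\]
The cost of this restart is
\begin{equation}\label{eq:stage}
N=O\Big(1+P_j^{\frac{1+\nu}{1+3\nu}}+P_j(\delta/\Delta)^{\frac{2\nu}{1+\nu}}\Big)
=O\Big(1+2^{-j\frac{1-\nu}{1+3\nu}}T_1+2^{-j}T_2\Big).
\end{equation}

\underline{Number of restarts.}
To start, call the oracle at any point $x$ and minimize $l_x$ over $Q$. By \eqref{eq:oracle}, the resulting point has error at most $(X+1)\eps$, where $X=M\rho^{1+\nu}/\eps$. Hence the restarts $j=J,\dots,1$ with $J=\lceil\log_2(X+1)\rceil$ suffice. For $\nu=1$, summing \eqref{eq:stage} finishes the proof.

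Let $\nu<1$. Take $x,y\in Q$ at distance $\rho$. Strong convexity and \eqref{eq:oracle} at their midpoint give
\[
\frac{\mu\rho^2}{8}\le\frac{f(x)+f(y)}2-f\Big(\frac{x+y}2\Big)\le(X+1)\eps .
\]
If $X\ge1$, then $\rho^2\le16X\eps/\mu$, so $X\le\kappa(16X)^{(1+\nu)/2}$ and $X\le(16\kappa)^{2/(1-\nu)}$. Therefore $J=O_\nu(1+\log\kappa)=O_\nu(T_1)$. The other two terms in \eqref{eq:stage} form geometric series.
\end{proof}

\section{Lower bound for general norms}

We now show that Theorem~\ref{thm:upper} cannot be improved, even by randomization.

Consider a rooted tree of depth $n$ in which every inner vertex has $\Lambda$ children. Let $V$ be its set of non-root vertices. A \emph{path} is a sequence $\omega=(\omega_1,\dots,\omega_n)$ leading from a child of the root to a leaf. For $u\in\R^V$, let $u^\omega=(u_{\omega_1},\dots,u_{\omega_n})$. The indicator vector of $\omega$ is $\one_\omega$.

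Suppose that each path $\omega$ is assigned an oracle on a set $Q\subset\R^V$. We call this family \emph{$\eta$-hidden} if the following holds for every $t\in\{1,\dots,n\}$: at points $u\in Q$ with $|u_{\omega_i}|<\eta$ for all $i\ge t$, the answer is a function $O_t(u,\omega_1,\dots,\omega_t)$ of the listed arguments only. The next lemma is a tree version of the standard argument for randomized methods \cite{Nem94,WS}.

\begin{lemma}\label{lem:hide}
Let the family be $\eta$-hidden, let $\|u\|_2^2\le n$ on $Q$, and let $\Lambda\ge4n^2/\eta^2$. For every randomized method making fewer than $n$ calls, there is a path $\omega$ for which the output $u$ satisfies $|u_{\omega_n}|<\eta$ with probability at least $3/4$.
\end{lemma}

\begin{proof}
We may assume that the method queries $u^1,\dots,u^{n-1}$ and outputs $u^n$. Fix its random seed and choose $\omega$ uniformly. Extend each $O_t$ arbitrarily to all $u\in Q$, and consider the modified run in which the $t$-th query is answered by $O_t$. In this run, $u^t$ depends only on $\omega_1,\dots,\omega_{t-1}$. It has at most $n/\eta^2$ coordinates of absolute value at least $\eta$. Given $\omega_1,\dots,\omega_{t-1}$, each vertex of depth at least $t$ lies on $\omega$ with probability at most $1/\Lambda$. So, with probability at least $1-n^2/(\eta^2\Lambda)\ge3/4$, we have $|u^t_{\omega_i}|<\eta$ for all $t\le i\le n$. On this event the modified and the true run coincide, by induction on $t$. Averaging over the seed yields the required $\omega$.
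\end{proof}

For $a\in\R^n$, put $(Da)_i=a_i-a_{i-1}$, where $a_0=0$. Given $W\in[1,n]$, define
\[
\|u\|=\max\Big\{\frac{\|u\|_2}{\sqrt W},\ \|u\|_\infty,\ \frac12\max_{\pi}\|Du^\pi\|_2\Big\},
\]
where $\pi$ ranges over all paths. Norms defined through the paths of a tree go back to James \cite{James}. Since $\|Da\|_2\le2\|a\|_2$, we have
\begin{equation}\label{eq:equiv}
\|u\|\le\|u\|_2\le\sqrt W\,\|u\| .
\end{equation}

The regularizer $\|u\|_2^2$ has value $n$ at $\one_\omega$. We reduce the weights on $\omega$ to $1/W$, and restore strong convexity by tying neighbouring coordinates of $\omega$ together. Both changes are switched off where the coordinates are small. Let
\[
\theta=\frac1{6W},\qquad\eta=\min\Big\{\frac1{16n},\frac{\theta}{5\sqrt W}\Big\},\qquad\chi(z)=\big(\sqrt z-\theta/2\big)_+^2 .
\]
With $a=u^\omega$ and $z_i=W(a_i-a_{i-1})^2+h(a_i)+h(a_{i-1})$, define
\[
R_\omega(u)=\sum_{v\notin\omega}u_v^2+\sum_{i=1}^n\Big[\frac{a_i^2}{W}+\Big(1-\frac1W\Big)h(a_i)\Big]+\sum_{i=2}^n\chi(z_i).
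\]

\begin{lemma}\label{lem:R}
The function $R_\omega$ is nonnegative, convex and $C^1$. Moreover:
\begin{enumerate}
\item[(a)] $R_\omega(\one_\omega)\le2n/W$;
\item[(b)] on the open set where $|a_i|<\eta$ for all $i\ge t$, it coincides with a function determined by $\omega_1,\dots,\omega_t$;
\item[(c)] $\frac12\|\xi\|^2\le R_\omega''\le26W\|\xi\|^2$ along every direction $\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\chi$ is nondecreasing, convex and $C^1$, with $\chi'(z)=(1-\theta/(2\sqrt z))_+$ and $0\le\chi''(z)\le1/(2z)$. This gives the first sentence. For (a), use $h(1)\le2\theta$ and $\chi(z)\le z$ to get $R_\omega(\one_\omega)\le n/W+6\theta n$.

In (b), for $i>t$ we have $z_i\le6W\eta^2<\theta^2/4$, so $\chi(z_i)=0$. Also, the $i$-th square bracket equals $a_i^2$. Thus the vertices $\omega_i$ with $i>t$ enter $R_\omega$ exactly as the vertices outside $\omega$ do.

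For (c), write $b=\xi^\omega$, and let $\xi_\off$ be the restriction of $\xi$ to $V\setminus\omega$.

\underline{Upper bound in (c).}
Put $Z_i=W(b_i-b_{i-1})^2+b_i^2+b_{i-1}^2$. Then $z_i''\le2Z_i$. By the Cauchy--Schwarz inequality and $(h')^2\le4h$, we also have $(z_i')^2\le4z_iZ_i$. Hence the second derivative of $\chi(z_i)$ is $\chi'(z_i)z_i''+\chi''(z_i)(z_i')^2\le4Z_i$. It follows that
\[
R_\omega''\le10\|\xi\|_2^2+4W\|Db\|_2^2\le26W\|\xi\|^2 .
\]

\underline{Lower bound in (c).}
Let $S=\{i:|a_i|\le\theta\}$. Let $G$ be the set of $i\ge2$ for which $i-1$ and $i$ are not both in $S$. For $i\in G$ we have $z_i\ge\theta^2$, so $\chi'(z_i)\ge1/2$. Therefore, with $\Gamma=\sum_{i\in G}(b_i-b_{i-1})^2$,
\[
R_\omega''\ge H:=2\|\xi_\off\|_2^2+2\sum_{i\in S}b_i^2+\frac2W\sum_{i\notin S}b_i^2+W\Gamma .
\]
We bound the three parts of the norm in terms of $H$. Clearly $\|\xi\|_2^2/W\le H$ and $\|\xi_\off\|_\infty^2\le H$.

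Fix an index $i$. If $S\ne\emptyset$, let $j$ be an element of $S$ nearest to $i$. Otherwise let $j$ minimize $|b_j|$, so that $b_j^2\le\|b\|_2^2/n\le\|b\|_2^2/W$. In both cases $b_j^2\le H$, and all steps between $i$ and $j$ belong to $G$. Hence
\[
b_i^2\le b_j^2+\sum_{k\in G}|b_k^2-b_{k-1}^2|\le H+2\|b\|_2\sqrt\Gamma\le H+\frac{\|b\|_2^2}{W}+W\Gamma\le2H .
\]

Finally, any path $\pi$ follows $\omega$ for some number of steps and, once it leaves $\omega$, never returns. Apply $(x-y)^2\le2x^2+2y^2$ to its steps inside $S$, to the step where it leaves $\omega$, and to all later steps. This gives
\[
\|D\xi^\pi\|_2^2\le b_1^2+\Gamma+4\sum_{i\in S}b_i^2+2\|b\|_\infty^2+4\|\xi_\off\|_2^2\le3\|b\|_\infty^2+2H\le8H .
\]
Together these estimates give $\|\xi\|^2\le2H$.
\end{proof}

The second ingredient is a version of the maximum of affine functions used in \cite{NY,GN}, smoothed as in \cite{Nes05}. For $a\in\R^n$, let
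\[
\Phi(a)=\max_{1\ge y_1\ge\dots\ge y_n\ge0}\Big\{y_1-\langle y,Da\rangle-\frac1{8n}\sum_{i=1}^n(y_i+y_i^2)\Big\}.
\]

\begin{lemma}\label{lem:Phi}
The function $\Phi$ is convex and $C^1$, with $\Phi(1,\dots,1)=0$ and $\Phi(a)\ge\frac34-a_n$. On the set where $|a_i|<\eta$ for all $i\ge t$, it depends only on $a_1,\dots,a_t$. Moreover,
\[
\Phi(a+b)-\Phi(a)-\langle\nabla\Phi(a),b\rangle\le\min\{2\|b\|_\infty,\ 2n\|Db\|_2^2\}.
\]
\end{lemma}

\begin{proof}
At $a=(1,\dots,1)$ the first two terms in the braces cancel, so the maximum is $0$. The choice $y=(1,\dots,1)$ gives $\Phi(a)\ge\frac34-a_n$. If $|a_i|<\eta$ for $i\ge t$, then $|(Da)_i|<1/(8n)$ for $i>t$. So the maximum is attained with $y_i=0$ for all $i>t$.

The expression in braces is $\frac1{4n}$-strongly concave in $y$ for the Euclidean norm. Hence $\Phi$, as a function of $Da$, has a $4n$-Lipschitz gradient. This gives the second bound in the minimum. With $y_{n+1}=0$, we have $|\langle y,Db\rangle|=|\sum_i(y_i-y_{i+1})b_i|\le\|b\|_\infty$. So $\Phi$ is $1$-Lipschitz for $\|\cdot\|_\infty$, which gives the first bound.
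\end{proof}

As in \cite{DGN14}, the term with $\delta$ will come from regarding the exact oracle of a less smooth function as an inexact one.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $\nu\in[0,1]$, $\delta\ge0$, $\Omega\in[1,\infty]$ and $\kappa\ge2^{34}$. Then there is a setup with growth constant $\Omega$, in which $Q$ is a ball of the norm, such that every randomized method making at most $c(T_1+T_2)$ calls fails on some instance to find an $\eps$-solution with probability at least $3/4$.
\end{theorem}

\begin{proof}
\underline{The setup.}
Put $W=\min\{\Omega,2^{-34}\kappa\}\ge1$ and
\[
N_1=(W^{1+\nu}\kappa^2)^{\frac1{1+3\nu}},\qquad
N_2=W\kappa^{\frac2{1+\nu}}(\delta/\eps)^{\frac{2\nu}{1+\nu}},\qquad
n=\big\lfloor2^{-16}\max\{N_1,N_2\}\big\rfloor .
\]
Since $N_1/W=(\kappa/W^\nu)^{2/(1+3\nu)}\ge(\kappa/W)^{1/2}\ge2^{17}$, we have $n\ge W$. Since $W\ge2^{-34}\bar\Omega$, we have $n>c(T_1+T_2)$ for a small absolute $c$. Take $\Lambda=\lceil4n^2/\eta^2\rceil$, $E=\R^V$ and
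\[
\|u\|_E=\gamma\|u\|,\qquad\gamma^2=\frac{\eps W}{4\mu n},\qquad Q=\{u:\|u\|\le\sqrt{n/W}\}.
\]
By \eqref{eq:equiv}, the function $d(u)=\frac{\gamma^2}2\|u\|_2^2$ shows that the setup has growth constant $W\le\Omega$. The set $Q$ contains every $\one_\omega$, and $\|u\|_2^2\le n$ on $Q$.

\underline{The instances.}
Let
\[
f_\omega(u)=\eps\Big[\frac{W}{2n}R_\omega(u)+4\Phi(u^\omega)\Big],
\]
and let the oracle return the exact value and gradient. By Lemma~\ref{lem:R}(c), $f_\omega$ is $\mu$-strongly convex for $\|\cdot\|_E$. To check \eqref{eq:oracle}, take $u,u+\xi\in Q$ and put
\[
\sigma=\|\xi\|_E\sqrt{\mu/\eps}=\tfrac12\|\xi\|\sqrt{W/n}\le1 .
\]
Then $M\|\xi\|_E^{1+\nu}=\eps\kappa\sigma^{1+\nu}$. Lemmas~\ref{lem:R} and~\ref{lem:Phi} give
\begin{equation}\label{eq:breg}
0\le\frac{f_\omega(u+\xi)-l_u(u+\xi)}{\eps}\le26W\sigma^2+128\min\Big\{\sigma\sqrt{\frac nW},\ \frac{\sigma^2n^2}{W}\Big\}.
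\end{equation}
The first term on the right is at most $\frac12\kappa\sigma^{1+\nu}$. If $n\le2^{-16}N_1$, we bound the minimum by the geometric mean with weights $1-\nu$ and $\nu$. The second term is then at most
\[
128\,n^{\frac{1+3\nu}2}W^{-\frac{1+\nu}2}\sigma^{1+\nu}=128\,(n/N_1)^{\frac{1+3\nu}2}\kappa\sigma^{1+\nu}\le\tfrac12\kappa\sigma^{1+\nu}.
\]
Otherwise $n\le2^{-16}N_2$, and the second term is at most
\[
128\,\sigma\sqrt{n/W}\le\tfrac12(\kappa\sigma^{1+\nu})^{\frac1{1+\nu}}(\delta/\eps)^{\frac\nu{1+\nu}}\le\tfrac12\kappa\sigma^{1+\nu}+\delta/\eps .
\]
In both cases \eqref{eq:oracle} follows from \eqref{eq:breg}.

\underline{The error.}
By Lemmas~\ref{lem:R} and~\ref{lem:Phi}, the family is $\eta$-hidden and $f_\omega(\one_\omega)\le\eps$. If $|u_{\omega_n}|<\eta$, then $f_\omega(u)\ge4\eps(\frac34-\frac1{16})>2\eps$, so $u$ is not an $\eps$-solution. Lemma~\ref{lem:hide} completes the proof.
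\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} prove \eqref{eq:main}. The following table lists the resulting orders of complexity. The logarithm for $\nu=1$ is omitted.

\begin{center}
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{|c|c|c|c|}
\hline
 & Euclidean norm & $1\le\Omega\le\kappa$ & all norms\\ \hline
$\nu=0$ & $\frac{M^2}{\mu\eps}$ & $\frac{\Omega M^2}{\mu\eps}$ & $\big(\frac{M^2}{\mu\eps}\big)^{3/2}$\\ \hline
$0<\nu<1$, $\delta=0$ & $\kappa^{\frac2{1+3\nu}}$ & $(\Omega^{1+\nu}\kappa^2)^{\frac1{1+3\nu}}$ & $\kappa^{\frac{3+\nu}{1+3\nu}}$\\ \hline
$\nu=1$ & $\sqrt{\frac M\mu}+\frac{M\delta}{\mu\eps}$ & $\sqrt{\frac{\Omega M}\mu}+\frac{\Omega M\delta}{\mu\eps}$ & $\frac M\mu+\frac{M^2\delta}{\mu^2\eps}$\\ \hline
\end{tabular}
\end{center}

For example, with $\nu=1$, reaching the error level $\eps=4\delta$ can require a number of calls that is quadratic in the condition number. In the Euclidean case it is linear.

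Restart UIGM with parameter $\beta$ reaches accuracy $O(\eps)$ when $\delta\le\eps N_\beta^{1-\beta}$. At that error level, its complexity is optimal apart from the logarithmic number of restarts.

\begin{corollary}
Let $\kappa\ge2^{34}$, $\Omega\le\kappa$, $\beta\in[1,2]$ and $\delta=\eps N_\beta^{1-\beta}$, with $N_\beta$ given by \eqref{eq:uigm}. In some setup with growth constant $\Omega$, every method that finds an $\eps$-solution of each instance with probability at least $1/2$ needs more than $cN_\beta$ calls.
\end{corollary}

\begin{proof}
Here $P^{1+\nu}=N_\beta^{2\beta\nu-\nu+1}$. Hence $T_2^{1+\nu}=P^{1+\nu}N_\beta^{2\nu(1-\beta)}=N_\beta^{1+\nu}$, and Theorem~\ref{thm:lower} applies.
\end{proof}

\section{Lipschitz functions in $\ell_p$-norms}

The norm of the previous section was built for the proof. We now show that, for nonsmooth problems, the worst exponent already occurs for classical norms. In this section the oracle returns the exact value and a subgradient of dual norm at most $M$. Put $K=M^2/(\mu\eps)$.

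\begin{theorem}\label{thm:lp}
Let $2\le p\le\infty$ and $\bar p=\min\{p,3\}$. There are constants $c_p,C_p>0$ such that the following holds for all $K\ge C_p$.
\begin{enumerate}
\item[(a)] For every compact convex subset of a finite-dimensional $\ell_p$-space, some deterministic method finds an $\eps$-solution of every instance in at most $C_pK^{\bar p/2}$ calls.
\item[(b)] For some such set, every randomized method making at most $c_pK^{\bar p/2}$ calls fails on some instance with probability at least $3/4$.
\end{enumerate}
\end{theorem}

\begin{proof}
\underline{Proof of (a).}
Inequality \eqref{eq:oracle} holds with $\nu=\delta=0$ and constant $2M$. So for $p\ge3$ the claim is Theorem~\ref{thm:upper} with $\Omega=\infty$. For $2\le p<3$ we use the classical bound for mirror descent \cite{NY}: on a closed convex set contained in an $\ell_p$-ball of radius $R$, it has error $O_p(MRN^{-1/p})$ after $N$ calls. Suppose that $\bar x$ has error at most $\Delta$. By \eqref{eq:growth}, we may intersect $Q$ with the ball of radius $\sqrt{2\Delta/\mu}$ around $\bar x$. Then $O_p((M^2/(\mu\Delta))^{p/2})$ calls halve the error bound. We can start from $\Delta=2M^2/\mu$, since $\frac\mu2\|x-x^*\|_p^2\le f(x)-f^*\le M\|x-x^*\|_p$. The costs form a geometric series with sum $O_p(K^{p/2})$.

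\underline{The setup for (b).}
Let $p<\infty$ for now, and let $n$ be a power of two. Let $m$ be the least power of two such that
\[
r:=n^{1/p}m^{1/2-1/p}\ge n^{1/3}.
\]
Then $m\le n$, and $m=1$ if $p\le3$. By minimality of $m$, $r^2\le2n^{2/\bar p}$. Also $1\le r^2\le n$.

In the tree of Sect.~4, let $V_k$ consist of the vertices whose depth lies in $((k-1)m,km]$. In this proof we use the norm
\[
\|u\|=\Big(\sum_{k=1}^{n/m}\|u_{V_k}\|_2^p\Big)^{1/p}.
\]
It satisfies $\|u\|_\infty\le\|u\|\le\|u\|_2\le(\sqrt n/r)\|u\|$. Hence its dual norm satisfies
\begin{equation}\label{eq:dual}
\|g\|_*\le\min\{\|g\|_1,\ (\sqrt n/r)\|g\|_2\}.
\end{equation}
Let $Q$ be the set of $u\in[0,1]^V$ such that $\|u\|_1\le n$ and $u^\pi$ is nonincreasing for every path $\pi$. It contains every $\one_\omega$, and $\|u\|_2^2\le n$ on $Q$. Put
\[
A=2n^3,\quad\theta=(16An)^{-2},\quad\eta=\frac{\theta}{2n},\quad\Lambda=\lceil4n^2/\eta^2\rceil,\quad\zeta=\sum_{k\ge0}2^{-k/p}.
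\]

\underline{The functions.}
Fix $\omega$, and write $a=u^\omega$ and $a_{n+1}=0$. For each level $k=0,\dots,\log_2n$, split $[1,n+1)$ into $2^k$ intervals $I=[s,e)$ of equal length, and give them weight $w_I=2^{-k/p}$. Let
\[
q_I(a)=\max_{s\le i\le e}\{a_s-a_i-(i-s)\eta\}\ge0 .
\]
Define $f_\omega=F_1+F_2+F_3+F_4$, where
\begin{align*}
F_1&=\sum_{v\notin\omega}u_v^2+\sum_{i=1}^nh(a_i), &
F_3&=A\sum_{i=1}^n\big[h(a_i-a_{i+1})+h(a_i+a_{i+1})\big]+4A\sum_{v\notin\omega}h(u_v),\\
F_2&=r^2\sum_Iw_Iq_I(a)^2, &
F_4&=8\zeta r^2\max_{1\le i\le n}\{1-a_i-i\eta\}.
\end{align*}
All four functions are convex on $\R^V$. The oracle returns the subgradient obtained from the smallest maximizing index in each maximum.

This family is $\eta$-hidden. Indeed, let $u\in Q$ and $a_i<\eta$ for all $i\ge t$. If $s\ge t$, then $q_I=0$. For $i>t$ we have $a_i+i\eta>a_t+t\eta$, so no index $i>t$ attains the maximum in $F_4$, or in $q_I$ with $s<t$. For $i\ge t$, the square bracket in $F_3$ equals $2a_i^2+2a_{i+1}^2$ near $u$. So each $a_i$ with $i>t$ enters $F_1+F_3$ as $(1+4A)a_i^2$, exactly as a coordinate outside $\omega$ of the same size does.

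\underline{Strong convexity.}
Consider a segment in $Q$ with direction $\xi$, and put $b=\xi^\omega$ and $b_{n+1}=0$. On the segment $f_\omega$ is piecewise quadratic. At an interior point of a piece, let
\[
\Gamma=\sum_{j:\ a_j-a_{j+1}\le\theta}(b_j-b_{j+1})^2,
\]
so that $F_3''\ge2A\Gamma$. For $I=[s,e)$, let $i$ be the index that attains the maximum in $q_I$ on this piece. Then $(q_I^2)''=2(b_s-b_i)^2$. Comparing $i$ with $e$ gives $a_i-a_e\le n\eta\le\theta$. As $a$ is nonincreasing, all $j\in[i,e)$ occur in $\Gamma$, and so $(b_i-b_e)^2\le n\Gamma$. Writing $b_I=b_s-b_e$, we obtain $b_I^2\le(q_I^2)''+2n\Gamma$. There are fewer than $2n$ intervals, and $r^2w_I\le n$. Therefore
\begin{equation}\label{eq:dyadic}
r^2\sum_Iw_Ib_I^2\le F_2''+4n^3\Gamma\le F_2''+F_3'' .
\end{equation}

By the binary expansion of its length, $[i,n+1)$ is a disjoint union of our intervals, with at most one from each level. The number $b_i$ is the sum of the corresponding $b_I$. An interval of level $k$ is used for at most $n2^{-k}$ values of $i$. The triangle inequality, the bound $\|\cdot\|_p\le\|\cdot\|_2$ and the Cauchy--Schwarz inequality give
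\[
\|b\|_p\le\sum_k(n2^{-k})^{1/p}\Big(\sum_{I\text{ of level }k}b_I^2\Big)^{1/2}\le n^{1/p}\Big(\zeta\sum_Iw_Ib_I^2\Big)^{1/2}.
\]
Each $V_k$ contains $m$ vertices of $\omega$, so $\|\xi\|\le\|\xi_\off\|_2+m^{1/2-1/p}\|b\|_p$. By \eqref{eq:dyadic} and $F_1''\ge2\|\xi_\off\|_2^2$,
\[
\|\xi\|^2\le2\|\xi_\off\|_2^2+2\zeta r^2\sum_Iw_Ib_I^2\le2\zeta f_\omega'' .
\]
Thus $f_\omega$ is $\frac1{2\zeta}$-strongly convex on $Q$.

\underline{Subgradients and error.}
Let $u\in Q$. We bound the subgradient of each term using \eqref{eq:dual}.
\begin{itemize}
\item We have $\|\nabla F_1\|_2\le2\sqrt n$, so $\|\nabla F_1\|_*\le2n/r\le2r^2$.
\item Since $a$ is nonincreasing, $q_I\le a_s-a_e$. So the $q_I$ of any one level sum to at most $1$. Hence $F_2\le\zeta r^2$ and $\|\nabla F_2\|_1\le4\zeta r^2$.
\item The part of $\nabla F_3$ on $\omega$ has Euclidean norm at most $8A\theta\sqrt n$. The rest has Euclidean norm at most $8A\sqrt{\theta n}$, because $\sum_v\min\{u_v,\theta\}^2\le\theta n$. So $\|\nabla F_3\|_*\le16An\sqrt\theta=1$.
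\item We have $\|\nabla F_4\|_1=8\zeta r^2$.
\end{itemize}
The returned subgradient therefore has dual norm at most $15\zeta r^2$.

At $\one_\omega$ we have $F_1+F_3\le2\theta n+4A\theta n\le1$ and $F_4\le0$, so $f_\omega(\one_\omega)\le2\zeta r^2$. If $a_n<\eta$, then $f_\omega(u)\ge F_4\ge4\zeta r^2$. By Lemma~\ref{lem:hide}, every method making fewer than $n$ calls has, for some $\omega$, error larger than $\zeta r^2$ with probability at least $3/4$.

\underline{Passing to $\ell_p$.}
By Dvoretzky's theorem \cite{Dv}, each finite-dimensional Euclidean space embeds linearly, with distortion at most $2$, into an $\ell_p$-space of large enough finite dimension. Applying this to every block $V_k$ gives a linear map $\iota$ with $\|u\|\le\|\iota u\|_p\le2\|u\|$. Transfer the functions to $\iota Q$, and extend the subgradients by a fixed norm-preserving rule, which exists by the Hahn--Banach theorem. This gives no additional information about $\omega$. The resulting parameters are
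\[
\mu_0=\frac1{8\zeta},\qquad M_0=15\zeta r^2,\qquad\eps_0=\zeta r^2,\qquad
\frac{M_0^2}{\mu_0\eps_0}=1800\zeta^2r^2\le3600\zeta^2n^{2/\bar p}.
\]
Choose $n$ as the largest power of two for which the last expression is at most $K$. Then $n>c_pK^{\bar p/2}$. Scaling the argument and the value turns $(\mu_0,M_0)$ into $(\mu,M)$ and preserves $M_0^2/(\mu_0\eps_0)$. So it turns $\eps_0$ into a number that is at least $\eps$. This proves (b) for $p<\infty$.

For $p=\infty$, use the construction for $p=3$. Every finite-dimensional normed space embeds into a finite-dimensional $\ell_\infty$-space with distortion at most $2$, by evaluation on a $\frac12$-net of the dual unit sphere. The last step then applies unchanged.
\end{proof}

\section{Conclusion}

We have determined how the worst-case complexity of strongly convex problems with inexact H\"older-continuous subgradient depends on the growth constant of the prox-function. The factor $\Omega$ in the estimates for Restart UIGM is necessary as long as $\Omega\le\kappa$, and it can always be replaced by $\min\{\Omega,\kappa\}$. For Lipschitz functions this gives the norm-independent rate $N^{-2/3}$, which is sharp already on convex subsets of $\ell_3$.

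These results concern the number of oracle calls. For $\Omega>\kappa$, our method uses a known member of the class as its prox-function, and we make no claim about the cost of the corresponding prox-mapping. The hard setups depend on the target accuracy and have very large dimension. Theorem~\ref{thm:lp} takes the worst case over feasible sets, so it does not determine the complexity when the feasible set is the $\ell_p$-ball itself.

\end{document}
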